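# Robust Estimation of Random Marginals of Almost Full Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein resilience was introduced to limit the damage that outliers can do to a distribution estimate. We show that it also removes the curse of dimensionality from sliced estimation. Consider a distribution on $\mathbb R^d$ with dimension-free resilience and radius of order $\sqrt d$. We prove that its random marginals of dimension $k=d^{1-\alpha}$ are determined, to any inverse-polynomial accuracy, by finitely many moments. Consequently, the population-limit robust risk under the $k$-dimensional sliced Wasserstein distance is attained with $d^{\Theta(1/\alpha)}$ samples, even when 49% of them are corrupted. The empirical measure needs exponentially many in $k$. The proof rests on a comparison theorem for general priors: nearly exact random linear measurements reveal no more than a very noisy Gaussian observation. The same argument identifies $d^{2/3}$ as the optimal dimension in the central limit theorem for log-concave distributions.

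## 1 Introduction

Suppose that $n$ points are drawn from an unknown distribution $\mu$ on $\mathbb R^d$, and that an adversary then replaces $\varepsilon n$ of them. Nietert, Cummings, and Goldfeld (2023) asked how well $\mu$ can be recovered in Wasserstein distance. They call $\mu$ *$(\rho,\varepsilon)$-resilient*, written $\mu\in\mathcal W_1(\rho,\varepsilon)$, if
$$\mathsf W_1(\mu,\mu')\le\rho\quad\text{for every distribution }\mu'\le\tfrac{1}{1-\varepsilon}\mu .$$
For $\mu\in\mathcal W_1(\rho,2\varepsilon)$, their minimum distance estimator has risk of order $\rho+\mathbb E\,\mathsf W_1(\hat\mu_n,\mu)$, where $\hat\mu_n$ is the clean empirical measure. The second term decays like $n^{-1/d}$. As they point out, this says nothing in the dimensions where generative models are trained.

The usual remedy, which they also develop, is to slice. Let $U\in\mathbb R^{d\times k}$ be a uniformly random matrix with orthonormal columns, let $\mu_U$ be the law of $U^\top X$ for $X\sim\mu$, and set
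$$\underline{\mathsf W}_{1,k}(\mu,\nu):=\mathbb E_U\,\mathsf W_1(\mu_U,\nu_U).$$
The sampling term then decays like $n^{-1/k}$. Even for a Gaussian, every $n$-point measure has error $\gtrsim\sqrt k\,n^{-1/k}$. With polynomially many samples, this theory therefore reaches only marginals of dimension $O(\log d)$.

### 1.1 Our Contributions

We show that resilience itself allows marginals of dimension $d^{1-\alpha}$, for every $\alpha>0$. In this summary, $\varepsilon$ is fixed, $\rho=O(1)$, and $\mathbb E\|X-\mathbb EX\|\gtrsim\sqrt d$. This covers every $O(1)$-Lipschitz generator with Gaussian input and output radius of that order, whatever its architecture or latent dimension. No density, smoothness or convexity is assumed.

**Moments determine random marginals.** Every resilient distribution has a large core in which all sets expand. Suppose that two such cores share their first $K$ moments. Then, at any inverse-polynomial resolution, the mean squared total variation (TV) distance between their $k$-dimensional marginals is at most a constant times
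$$d\,(k/d)^{K+1}+(k/d)^{\lfloor K/2\rfloor+1}$$
(Theorem 2).

**Optimal robust estimation.** For $k\le d^{1-\alpha}$, a minimum distance estimator attains the population-limit error $\Theta(\sqrt{k/d}\,\rho)$ from $d^{O(1/\alpha)}$ corrupted samples (Theorem 6). At $k=d^{1-\alpha}$, every estimator needs $d^{\Omega(1/\alpha)}$ samples, even without corruptions (Theorem 7).

**The optimal dimension in the central limit theorem.** Take $K=2$ and compare with the Gaussian. For an isotropic log-concave distribution with Poincaré constant $\psi$, the mean TV distance of a $k$-dimensional marginal from the Gaussian is $O((\psi k)^{3/2}/d)$. For a product of exponentials it tends to one once $k\gg d^{2/3}$ (Corollary 3).

The main new tool is Theorem 4, which trades projection for Gaussian noise. Section 2 gives background, Section 3 states the structural results, and Section 4 applies them to estimation. Proofs are in Section 5.

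### 1.2 Related Work

Nietert et al. (2023, Appendix B) bound the finite-sample average-sliced risk by the max-sliced population risk plus the empirical error. Nietert, Goldfeld, and Shafiee (2024) give an efficient max-sliced estimator under bounded covariance. Both bounds contain a term of order $n^{-1/k}$. Baliga (2026) shows that moments determine an entire law when its log-density has bounded curvature and all its Gaussian posteriors have bounded covariance. There, constant $\mathsf W_2$ error costs $d^{\Theta(d^{1/3})}$ samples. Our sample lower bound, like the ones in that work, perturbs a Gaussian at high degree.

The study of typical marginals goes back to Sudakov (1978) and Diaconis and Freedman (1984). Under weak moment assumptions, marginals are Gaussian only up to dimension of order $\log d/\log\log d$ (Meckes, 2012). Klartag (2007) reached dimension $d^c$, for a small $c>0$, in the log-concave case. Reeves (2017) gave general bounds by a second moment method. For $k=1$, Bobkov, Chistyakov, and Götze (2020) obtained Kolmogorov error $O(\log d/d)$ under a Poincaré inequality. These results concern the range in which marginals are nearly Gaussian, while Theorem 2 continues beyond it. To our knowledge, the exponent $2/3$ is also new.

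For product priors, random linear measurements are asymptotically equivalent to a scalar Gaussian channel (Reeves and Pfister, 2019; Barbier et al., 2020). We need general priors and polynomially small error, and we give up a constant factor in signal strength to get them. Replacing observations one at a time is a standard way to compare channels; see Abbe and Boix-Adserà (2020).

Several other ingredients are borrowed. Iterating a Poincaré inequality on centered polynomials is an idea used by Kothari and Steinhardt (2017) and Liu and Li (2022). Polynomial approximation of posterior means underlies the algorithm of Gatmiry, Kelner, and Lee (2024). Proposition 1 combines standard expander pruning with a vertex Cheeger argument (Bobkov, Houdré, and Tetali, 2000); for compactly supported measures, compare Bardet et al. (2018). The estimator follows Yatracos (1985).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, and $\odot$ for the symmetrized tensor product. The letters $G,G'$ denote standard Gaussian vectors, independent of everything else, and $\gamma$ denotes their law in any dimension. A distribution $\mu$ has covariance $\Sigma_\mu$ and cumulant tensors $\kappa_j(\mu)$. The law of $U^\top X+\tau G$, for fixed $U$, is $\mu_U^\tau$. The symbols $\lesssim,\gtrsim$ hide absolute constants. A quantity is *negligible* if it is $d^{-\omega(1)}$.

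The Poincaré constant of $\mu$ is the least $\psi$ with $\operatorname{Var}_\mu f\le\psi\,\mathbb E_\mu\|\nabla f\|^2$ for all smooth $f$. It tensorizes and is subadditive under convolution. It is at most $3$ for a distribution $(1+w)\gamma$ with $|w|\le1/2$ (Bakry, Gentil, and Ledoux, 2014).

### 2.1 Resilience and Slicing

Let $\mu\in\mathcal W_1(\rho,\varepsilon)$, and let $f$ be 1-Lipschitz with $\int f\,d\mu=0$. Deleting a measure $\lambda$ from $\mu$ and renormalizing shows that
$$\Big|\int f\,d\lambda\Big|\le\rho\qquad\text{whenever }0\le\lambda\le\mu\text{ and }\lambda(\mathbb R^d)\le\varepsilon. \tag{1}$$
Since $\mathbb E\|U^\top v\|\le\sqrt{k/d}\,\|v\|$, we also have $\underline{\mathsf W}_{1,k}\le\sqrt{k/d}\,\mathsf W_1$.

### 2.2 Le Cam Divergence

For distributions $P,Q$ with densities $p,q$, let $\Delta(P,Q):=\int\frac{(p-q)^2}{2(p+q)}$. This divergence satisfies data processing, its square root is a metric, and $\|P-Q\|_{\rm TV}^2\le\Delta\le\|P-Q\|_{\rm TV}$. It is at most the $\chi^2$ divergence. By Cauchy–Schwarz,
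$$\mathsf W_1(P,Q)^2\le\Big(\int\|y\|\,|p-q|\Big)^2\le2\Delta(P,Q)\int\|y\|^2(p+q).\tag{2}$$

For a bounded random label $B$ and an observation $\mathcal O$, put
$$\Psi(\mathcal O):=\operatorname{Var}\big(\mathbb E[B\mid\mathcal O]\big).$$
If $B$ is a uniform sign which selects $P$ or $Q$ as the law of $\mathcal O$, then $\Psi(\mathcal O)=\Delta(P,Q)$.

### 2.3 Gaussian Polynomials

The Hermite tensors are defined by $e^{\langle\xi,x\rangle-\|\xi\|^2/2}=\sum_j\langle H_j(x),\xi^{\otimes j}\rangle/j!$. They satisfy $\mathbb EH_j(x+G)=x^{\otimes j}$ and, for symmetric $T$, $\mathbb E\langle T,H_j(G)\rangle^2=j!\|T\|^2$.

Let $p$ be a polynomial of degree at most $K$. Hypercontractivity gives $\|p\|_{L^4(\gamma)}\le3^{K/2}\|p\|_{L^2(\gamma)}$, and hence $\|p\|_{L^2(\gamma)}\le3^K\|p\|_{L^1(\gamma)}$. The Hahn–Banach theorem then gives the following.

**Fact 1 (Bounded representatives).** *For every polynomial $w_0$ of degree at most $K$, there is a function $w$ with the same Hermite coefficients up to degree $K$ and with $\|w\|_\infty\le3^K\|w_0\|_{L^2(\gamma)}$.*

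## 3 Structure of Random Marginals

Resilience says nothing about the moments of $\mu$ beyond the first. We begin by passing to a core on which it acts at every scale of mass. Write $S^r:=\{x:\operatorname{dist}(x,S)<r\}$.

**Definition (Expansion).** A distribution $\mu$ is *$r$-expanding* if $\mu(S^r)\ge\frac32\mu(S)$ for every Borel set $S$ with $\mu(S)\le\frac12$.

**Proposition 1 (Basic properties).**

1. *If $\mu\in\mathcal W_1(\rho,\varepsilon)$ with $\rho>0$ and $0<\varepsilon\le1/2$, there is a $(30\rho/\varepsilon)$-expanding distribution $\mu_0\le\frac1{1-\varepsilon}\mu$.*
2. *If $\mu$ is $r$-expanding, then $\mu(|f-\mathbb E_\mu f|>t)\le Ce^{-ct/r}$ for all 1-Lipschitz $f$, with absolute $C,c$. An $L$-Lipschitz image of $\mu$ is $Lr$-expanding.*
3. *If $\mu$ is $r$-expanding and $X\sim\mu$, then $X+rG$ has Poincaré constant $O(r^2)$.*
4. *A distribution with a density and Poincaré constant at most $\psi$ is $2\sqrt\psi$-expanding.*

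The relevant notion of dimension is $D:=\operatorname{tr}(\Sigma_\mu)/r^2$. By Claim 2 we always have $D\lesssim d$. In the setting of Section 1.1, $D$ is of order $d$.

**Theorem 2 (Moments determine random marginals).** *Fix $\alpha\in(0,1)$, $A\ge1$ and an integer $K\ge2$. There are $C$ and $d_0$, depending only on these, such that the following holds for $d\ge d_0$. Let $\mu,\nu$ be $r$-expanding distributions on $\mathbb R^d$, with $\mu$ centered and*
$$\|\mathbb E_\mu X^{\otimes j}-\mathbb E_\nu X^{\otimes j}\|\le d^{-2K}r^j,\qquad 1\le j\le K.$$
*Let $D=\operatorname{tr}(\Sigma_\mu)/r^2$ and $\tau=rd^{-A}$. Then, for $1\le k\le Dd^{-\alpha}$,*
$$\mathbb E_U\,\Delta(\mu_U^\tau,\nu_U^\tau)\le C\Big[d\Big(\frac kD\Big)^{K+1}+\Big(\frac kD\Big)^{\lfloor K/2\rfloor+1}\Big].$$

Some resolution $\tau>0$ is needed, because expanding distributions can be discrete. It costs only $2\tau\sqrt k$ in Wasserstein distance. For log-concave distributions it can be removed in TV as well.

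**Corollary 3 (Optimal dimension in the central limit theorem).** *Let $\mu$ be isotropic and log-concave on $\mathbb R^d$, with Poincaré constant $\psi$. For all $1\le k\le d$,*
$$\mathbb E_U\|\mu_U-\gamma\|_{\rm TV}^2\lesssim\frac{\psi^3k^3}{d^2}.$$
*If $\mu$ is a product of centered exponentials and $k/d^{2/3}\to\infty$, then $\mathbb E_U\|\mu_U-\gamma\|_{\rm TV}\to1$.*

The bound $\psi\lesssim\log d$ of Klartag (2023) already identifies the exponent $2/3$. Bizeul, Klartag, and Lehec (2026) present a proof that $\psi\lesssim1$, which extends the Gaussian range to all $k=o(d^{2/3})$.

Theorem 2 follows from the next two results. The first needs no concentration. It assumes only that the prior lies near a sphere and that independent samples are nearly orthogonal. Write $\bar x:=(x,\|x\|^2-1)\in\mathbb R^{d+1}$.

**Theorem 4 (Projection acts as noise).** *Fix $0<a\le1\le A$. There are $\Lambda\ge1$ and $d_0$, depending only on $a$ and $A$, such that the following holds for $d\ge d_0$ and $1\le k\le d$. Let $(B,X)\in[-1,1]\times\mathbb R^d$ be random, and let $X'$ be an independent copy of $X$. Suppose that*
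$$\big|\|X\|^2-1\big|\le d^{-a}\ \text{ a.s.},\qquad\mathbb P\big(|\langle X,X'\rangle|>d^{-a}\big)\le e^{-kd^a}.\tag{3}$$
*If $\Xi\in\mathbb R^{d\times k}$ is an independent standard Gaussian matrix, then*
$$\Psi\big(\Xi,\ \Xi^\top X+d^{-A}G\big)\le\Psi\big(\sqrt{\Lambda k}\,\bar X+G'\big)+d^{-A}.$$

On the left, each measurement has signal-to-noise ratio about $d^{2A}$. On the right, the ratio per coordinate is of order $k/d$. The extra coordinate in $\bar X$ accounts for the information that projections carry about $\|X\|$.

*Proof sketch.* We exchange the observations one at a time. The other $k-1$ observations carry only $O(k\log d)$ nats, so two samples from the resulting posterior are still nearly orthogonal. A random one-dimensional projection of that posterior therefore has a density close to the Gaussian one. What it reveals about $B$ is then controlled by the correlations of $B$ with finitely many powers of $\bar X$. A Gaussian observation of constant strength detects all these correlations. ∎

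The second result says that a noisy Gaussian observation depends mostly on low-order cumulants.

**Proposition 5 (Cumulants and Gaussian noise).** *Let $1\le j_0\le K$, and let $\pi,\pi'$ be $\beta$-expanding distributions on $\mathbb R^N$. Suppose that $\|\kappa_j(\pi)-\kappa_j(\pi')\|\le\beta^{\max(j,j_0)}$ for $1\le j\le K$. Then*
$$\Delta(\pi*\gamma,\pi'*\gamma)\le C_K\big(N\beta^{2K+2}+\beta^{2j_0}\big).$$

## 4 Robust Estimation under $\underline{\mathsf W}_{1,k}$

We observe $\tilde X_1,\dots,\tilde X_n$, obtained from i.i.d. samples of $\mu$ by changing at most $\varepsilon n$ of them. The adversary may inspect the clean samples. We assume that $\mu$ lies in
$$\mathcal G(\rho,\varepsilon,R):=\{\mu\in\mathcal W_1(\rho,\varepsilon):\ \mathbb E_\mu\|X-\mathbb E_\mu X\|\ge R\}.$$

### 4.1 Finite-Sample Guarantees

**The estimator.** We round the low-order moments of expanding distributions to a grid and keep one candidate per cell. For each pair of candidates we keep one dual potential that separates them. We then return the candidate which best matches the clipped sample averages of these potentials. Details are in Section 5.2.1.

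**Theorem 6 (Finite-sample risk).** *Fix $\alpha\in(0,1)$ and $A\ge1$, and let $d\ge d_0(\alpha,A)$. Suppose that*
$$d^{-A}\le\varepsilon\le0.49,\qquad1\le k\le d^{-\alpha}(\varepsilon R/\rho)^2,\qquad n\ge d^{30A/\alpha}.$$
*There is an estimator $\hat\nu$ such that, for every $\mu\in\mathcal G(\rho,\varepsilon,R)$ and every adversary,*
$$\underline{\mathsf W}_{1,k}(\hat\nu,\mu)\lesssim\sqrt{k/d}\;\rho$$
*with probability at least $1-e^{-c\varepsilon^2n}$, where $c>0$ is absolute.*

For example, let $\mu$ be isotropic with bounded Poincaré constant. Exponential concentration gives $\rho=O(\varepsilon\log(1/\varepsilon))$, and $R=\sqrt d/2$ is admissible. The theorem then covers $k\le d^{1-\alpha}$ for every fixed $\alpha>0$.

**Remark (The role of $R$).** If $\mu$ lies in a subspace of dimension $k/2$, a random $k$-dimensional projection is typically bi-Lipschitz on that subspace, up to scale. Slicing then does not simplify the problem. The lower bound on $R$ excludes this case.

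### 4.2 Lower Bounds

Both the error and the order of the exponent in Theorem 6 are optimal.

**Theorem 7 (Lower bounds).** *Let $0<\varepsilon\le0.49$.*

1. *If $\mathcal G(\rho/2,\varepsilon,R)$ is nonempty, there are $\mu,\nu\in\mathcal G(\rho,\varepsilon,R)$ with $\|\mu-\nu\|_{\rm TV}\le\varepsilon$ and $\underline{\mathsf W}_{1,k}(\mu,\nu)\gtrsim\sqrt{k/d}\,\rho$. Hence the population-limit risk is at least of this order.*
2. *Let $\rho=C\varepsilon\log(1/\varepsilon)$ for a large absolute $C$, and let $R=\sqrt d/2$. Fix $0<\alpha\le1/16$, and suppose that $d\ge d_0(\alpha)$, $d^{1-\alpha}\le k\le d$ and $n\le d^{1/(20\alpha)}$. For every estimator there is $\mu\in\mathcal G(\rho,\varepsilon,R)$ on which, given clean samples, its error is at least $1/4$ with probability at least $1/2$.*

## 5 Proofs

### 5.1 Proofs for Section 3

We first record some facts about polynomials adapted to a distribution $\pi$. Let $\mathcal M_\pi$ be its moment generating function. Define the symmetric Appell tensors $\Theta_j$ by
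$$e^{\langle\xi,x\rangle}/\mathcal M_\pi(\xi)=\sum_{j\ge0}\langle\Theta_j(x),\xi^{\otimes j}\rangle .$$
Each $\Theta_j$ is a polynomial of degree $j$ that depends only on the first $j$ moments of $\pi$.

**Lemma 8.** *Let $X\sim\pi$ have Poincaré constant at most $\beta^2$.*

1. *Every polynomial $p$ satisfies $p=\sum_j\langle\mathbb E\nabla^jp(X),\Theta_j\rangle$.*
2. *We have $\|\langle T,\Theta_j\rangle\|_{L^2(\pi)}\le\beta^j\|T\|$. Hence $\|\mathbb E[\Theta_j(X)\otimes F(X)]\|\le\beta^j\|F\|_{L^2(\pi)}$ for tensor-valued $F$.*
3. *For $j\ge2$ and a unit vector $e$, $\|\kappa_j(\pi)(e,\cdot)\|\le(j-1)!\,\beta^j$.*

*Proof.* The identity in Claim 1 holds for $e^{\langle\xi,x\rangle}$ by definition. Compare coefficients in $\xi$.

For $j\ge1$ we have $\mathbb E\Theta_j=0$, and $\partial_i\langle T,\Theta_j\rangle=\langle T(e_i,\cdot),\Theta_{j-1}\rangle$ for symmetric $T$. The first bound in Claim 2 follows from the Poincaré inequality by induction. The second follows by duality, applied to each entry of $F$.

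Finally, $\nabla\log\mathcal M_\pi(\xi)=\mathbb E[Xe^{\langle\xi,X\rangle}]/\mathcal M_\pi(\xi)$ gives $\kappa_j(e,\cdot)=(j-1)!\,\mathbb E[\langle e,X-\mathbb EX\rangle\Theta_{j-1}]$. Apply Claim 2. ∎

**Lemma 9.** *Let $P,P'$ have Poincaré constants at most $4$ and the same moments as $\gamma$ up to degree $j-1$. Put $T=\mathbb E_PH_j-\mathbb E_{P'}H_j$. Then $\|P-P'\|_{\rm TV}\ge1-C_j/\|T\|^2$.*

*Proof.* For either distribution, $H_j-\mathbb EH_j=j!\,\Theta_j$. By Lemma 8, the statistic $\langle T,H_j\rangle$ has variance at most $C_j\|T\|^2$ under both. Its two means differ by $\|T\|^2$. Apply Chebyshev's inequality. ∎

#### 5.1.1 Proof of Proposition 1

**Claim 1.** Let $\eta=\varepsilon/10$ and $r=3\rho/\eta$. We first note that
$$\mu(S)\ge\eta\quad\Longrightarrow\quad\mu(S^r)>1-\eta.\tag{4}$$
Otherwise, take pieces of $\mu$ of mass $\eta$ inside $S$ and outside $S^r$. The averages of $\operatorname{dist}(\cdot,S)$ over these pieces differ by at least $r$. By (1), they differ by at most $2\rho/\eta$, a contradiction.

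Call $Z$ *admissible* if $\mu(Z)\le\eta$ and $\mu(Z^r)\le\frac32\mu(Z)$. The empty set is admissible, and so is every countable increasing union of admissible sets. By exhaustion, there is an admissible $Z$ with no admissible superset of larger measure. Let $\mu_0=\mu(\cdot\mid Z^c)$.

Suppose that expansion fails for $\mu_0$ on a set $S$. We may take $S\subseteq Z^c$, and necessarily $\mu(S)>0$. Then
$$\mu\big((Z\cup S)^r\big)\le\mu(Z^r)+\mu(S^r\setminus Z)\le\tfrac32\mu(Z\cup S)\le\tfrac32\big(\tfrac12+\eta\big)\le1-\eta.$$
By (4), $\mu(Z\cup S)<\eta$. So $Z\cup S$ is admissible, contradicting the choice of $Z$.

**Claim 2.** Let $S_t=\{f>\operatorname{med}f+t\}$. Since $(S_{t+r})^r\subseteq S_t$, we get $\mu(S_{jr})\le\frac12(2/3)^j$. The lower tail is symmetric, and the mean is then within $O(r)$ of the median. For an $L$-Lipschitz map $F$, use $(F^{-1}S)^r\subseteq F^{-1}(S^{Lr})$.

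**Claim 3.** Take $r=1$ and let $f$ be smooth, bounded and Lipschitz. Put $g(x)=\mathbb Ef(x+G)$ and $h(x)^2=\mathbb E\|\nabla f(x+G)\|^2$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}f(X+G)\le\mathbb E_\mu h^2+\operatorname{Var}_\mu g.$$
If $\|z-x\|\le1$, a change of measure and Cauchy–Schwarz give $\|\nabla g(z)\|\le\sqrt e\,h(x)$.

Let $u=(g-\operatorname{med}g)_+$ and $u^*(x)=\sup_{\|z-x\|<1}u(z)$. Then $u^*\le u+\sqrt e\,h$. Also $\{u^*>t\}=\{u>t\}^1$, so expansion gives $\mathbb E_\mu(u^*)^2\ge\frac32\mathbb E_\mu u^2$. Hence $\mathbb E_\mu u^2\lesssim\mathbb E_\mu h^2$. The same bound holds for the negative part, so $\operatorname{Var}_\mu g\lesssim\mathbb E_\mu h^2$.

**Claim 4.** Let $r=2\sqrt\psi$, and suppose that $\mu(S^r)<\frac32\mu(S)\le\frac34$. The function $f=(1-\operatorname{dist}(\cdot,S)/r)_+$ has variance at least $\mu(S)/4$. But $\psi\,\mathbb E\|\nabla f\|^2\le\mu(S)/8$, a contradiction. ∎

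#### 5.1.2 Proof of Theorem 4

Write $\theta=d^{-a}$ and $\tau=d^{-A}$. Call a pair $(x,x')$ *bad* if $|\langle x,x'\rangle|>\theta$. We first compare single observations.

**Lemma 10.** *There is $\Lambda=\Lambda(a,A)\ge1$ such that the following holds for large $d$. Suppose that $|B|\le1$, that $|\|X\|^2-1|\le\theta$, and that $(X,X')$ is bad with probability at most $e^{-d^a/8}$. For independent standard Gaussians $\xi\in\mathbb R^d$ and $g\in\mathbb R$,*
$$\Psi\big(\xi,\langle\xi,X\rangle+\tau g\big)\le\Psi\big(\sqrt\Lambda\,\bar X+G\big)+d^{-A-2}.$$

*Proof.* Fix an even integer $m$ with $am/2\ge A+3$. Put $L=\log d$ and $\zeta=8m^2L^2\theta$, so that $\zeta^{m/2}=o(d^{-A-2})$. Let
$$b=B-\mathbb EB,\qquad c_j=\big\|\mathbb E[b\,\bar X^{\otimes j}]\big\|^2 .$$
Note that $|b|\le2$ and $c_0=0$. We bound both sides of the lemma in terms of $c_1,\dots,c_m$.

Let $\varphi$ and $\varphi_\tau$ be the densities of $g$ and $\tau g$. For fixed $\xi$, define
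$$p(y)=\mathbb E\,\varphi_\tau(y-\langle\xi,X\rangle),\qquad h(y)=\mathbb E\big[b\,\varphi_\tau(y-\langle\xi,X\rangle)\big].$$
The left side of the lemma is $\mathbb E_\xi\int h^2/p$, and $h^2/p\le4p$. The region $|y|>L$ therefore contributes a negligible amount. The rest is at most
$$2\int_{-L}^L\Big[\mathbb E_\xi\Big(\frac{h(y)}{\varphi(y)}\Big)^2+\mathbb P_\xi\Big(p(y)<\frac{\varphi(y)}2\Big)\Big]\varphi(y)\,dy.\tag{5}$$

**A formula for moments.** Fix $|y|\le L$ and points $x_1,\dots,x_m$. Let $M_{il}=\langle x_i,x_l\rangle+(\tau^2-1)\mathbb 1\{i=l\}$. The quantity $\mathbb E_\xi\prod_i\varphi_\tau(y-\langle\xi,x_i\rangle)$ is the $\mathcal N(0,I+M)$ density at $y\mathbf 1$. Thus
$$\mathbb E_\xi\prod_{i=1}^m\frac{\varphi_\tau(y-\langle\xi,x_i\rangle)}{\varphi(y)}=F(M):=\frac{\exp\big(-\frac{y^2}2\mathbf 1^\top[(I+M)^{-1}-I]\mathbf 1\big)}{\sqrt{\det(I+M)}}.$$
For a product over a subset $S\subseteq[m]$, the value is $F(M_S)$, where $M_S$ is $M$ with all entries outside $S\times S$ set to zero.

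On complex matrices with entries of modulus at most $1/(4m^2L^2)$, the function $F$ is analytic and $|F|\le2$. If no pair of the points is bad, the entries of $M$ are at most $2\theta$ in absolute value. Cauchy's estimate for $z\mapsto F(zM_S)$ then bounds the degree-$j$ Taylor term of $F(M_S)$ by $2\zeta^j$.

For arbitrary points, $0\le F(M_S)\le(\tau\varphi(L))^{-m}=e^{O(\log^2d)}$. So when the $x_i$ are independent copies of $X$, tuples containing a bad pair contribute a negligible amount to each expectation below.

**The second term of (5).** We have
$$\mathbb E_\xi\Big(\frac{p(y)}{\varphi(y)}-1\Big)^m=\mathbb E\sum_{S\subseteq[m]}(-1)^{|S|}F(M_S).$$
The alternating sum cancels every monomial in the entries of $M$ that misses one of the $m$ indices. This includes all monomials of degree less than $m/2$. The expectation is therefore $O_m(\zeta^{m/2})$. By Markov's inequality, $\mathbb P_\xi(p(y)<\varphi(y)/2)=o(d^{-A-2})$, uniformly in $|y|\le L$.

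**The first term of (5).** With an independent copy $(b',X')$,
$$\mathbb E_\xi\big(h(y)/\varphi(y)\big)^2=\mathbb E\big[bb'F(M_{\{1,2\}})\big].$$
Replace $F$ by its Taylor polynomial of degree $m$, at a cost of $O(\zeta^{m+1})$. This polynomial is a combination of the terms
$$(\|X\|^2-1)^s(\|X'\|^2-1)^t\langle X,X'\rangle^i,\qquad s+t+i\le m.$$
Its coefficients are polynomials in $y$ and $\tau^2$ that depend only on $m$. Multiplying one such term by $bb'$ and taking expectations gives
$$\Big\langle\mathbb E\big[b(\|X\|^2-1)^sX^{\otimes i}\big],\ \mathbb E\big[b(\|X\|^2-1)^tX^{\otimes i}\big]\Big\rangle.$$
This has absolute value at most $\sqrt{c_{s+i}c_{t+i}}$. Integrating against $\varphi$, we conclude that
$$\Psi\big(\xi,\langle\xi,X\rangle+\tau g\big)\le C_m\sum_{j=1}^mc_j+d^{-A-2}.\tag{6}$$

**The Gaussian observation.** Let $Y=\sqrt\Lambda\bar X+G$, and define
$$q=\sum_{j=1}^m\frac{\Lambda^{j/2}}{j!}\big\langle\mathbb E[b\bar X^{\otimes j}],H_j\big\rangle,\qquad\Gamma=\sum_{j=1}^m\frac{\Lambda^j}{j!}c_j.$$
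Then $\mathbb E[b\,q(Y)]=\Gamma=\|q\|_{L^2(\gamma)}^2$. The density $Z$ of $Y$ with respect to $\gamma$ satisfies, for fixed $\Lambda$,
$$\|Z-1\|_{L^2(\gamma)}^2=\mathbb Ee^{\Lambda\langle\bar X,\bar X'\rangle}-1\le e^{2\Lambda\theta}-1+e^{3\Lambda-d^a/8}=o(1).$$
By hypercontractivity, $\mathbb Eq(Y)^2\le\Gamma(1+3^m\|Z-1\|_{L^2(\gamma)})\le2\Gamma$ for large $d$. Cauchy–Schwarz now gives
$$\Psi(Y)\ge\frac\Gamma2\ge\frac{\Lambda}{2\,m!}\sum_{j=1}^mc_j.$$
Choose $\Lambda=\max(1,2\,m!\,C_m)$ and compare with (6). ∎

We now prove the theorem. Let $\mathcal O_i$ consist of $i$ linear measurements and $k-i$ Gaussian observations of the kinds in Lemma 10, each with fresh randomness. Then $\Psi(\mathcal O_k)$ is the left side of the theorem. By sufficiency of the average, $\Psi(\mathcal O_0)=\Psi(\sqrt{\Lambda k}\bar X+G')$.

Let $\mathcal O$ be the $k-1$ observations shared by $\mathcal O_i$ and $\mathcal O_{i-1}$. We check that the posterior given $\mathcal O$ usually meets the hypothesis of Lemma 10.

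Let $Q$ be the reference law under which all observed quantities are independent, each measured value is $\mathcal N(0,4)$, and the directions and Gaussian observations are standard Gaussian. Let $\ell_x$ be the density of $\mathcal O$ given $X=x$ with respect to $Q$. Each linear measurement contributes a factor of at most $4/\tau$ to $\mathbb E_Q\ell_x^2$. Each Gaussian observation contributes at most $e^{3\Lambda}$. Hence
$$\mathbb E_Q\ell_x^2\le\chi:=(4e^{3\Lambda}/\tau)^k=e^{O(k\log d)}.$$

Let $\pi$ be the law of $X$, and let $\ell=\int\ell_x\,d\pi(x)$. For every $\delta>0$, the expected posterior probability of a bad pair is
$$\mathbb E_Q\Big[\frac1\ell\iint_{\rm bad}\ell_x\ell_{x'}\,d\pi\,d\pi\Big]\le\mathbb E_Q[\ell\,\mathbb 1\{\ell\le\delta\}]+\frac{\chi e^{-kd^a}}{\delta}\le\delta+\frac{\chi e^{-kd^a}}\delta .$$
With $\delta=e^{-kd^a/2}$, this is at most $e^{-d^a/4}$ for large $d$. By Markov's inequality, Lemma 10 applies to the posterior law of $(B,X)$, except with probability $e^{-d^a/8}$.

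By the law of total variance, $\Psi(\mathcal O_i)-\Psi(\mathcal O)$ is the average, over posteriors, of $\Psi$ for one linear measurement. Likewise, $\Psi(\mathcal O_{i-1})-\Psi(\mathcal O)$ is the average for one Gaussian observation. Since $\Psi\le1$,
$$\Psi(\mathcal O_i)\le\Psi(\mathcal O_{i-1})+d^{-A-2}+e^{-d^a/8}.$$
Summing over $i\le k\le d$ proves the theorem. ∎

#### 5.1.3 Proof of Proposition 5

**Lemma 11.** *Let $X\sim\pi$ have Poincaré constant at most $\beta^2\le1/(10K)$, and let $Y=X+G$. For every $u\in L^2(\pi)$, the function $\mathbb E[u(X)\mid Y]$ is within $L^2$ distance $(2\beta)^K\sqrt{K!}\,\|u\|_{L^2(\pi)}$ of a polynomial in $Y$ of degree less than $K$.*

*Proof.* Let $f(Y)$ have unit $L^2$ norm and be orthogonal to all such polynomials. Put $g(x)=\mathbb Ef(x+G)$ and $b_j=\|\nabla^jg\|_{L^2(\pi)}$. By duality, it suffices to show that $b_0\le(2\beta)^K\sqrt{K!}$.

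We have $\nabla^jg(x)=\mathbb E[f(x+G)H_j(G)]$, so Bessel's inequality gives $b_j^2\le j!$. Multiplying generating functions shows that the $j$th Appell tensor of the law of $Y$, evaluated at $Y$, equals
$$\sum_{i=0}^j\frac{\Theta_i(X)\odot H_{j-i}(G)}{(j-i)!}.$$
For $j<K$ this is orthogonal to $f(Y)$. Hence
$$\mathbb E\nabla^jg(X)=-\sum_{i=1}^j\frac{j!}{(j-i)!}\,\mathbb E\big[\Theta_i(X)\odot\nabla^{j-i}g(X)\big].$$
Lemma 8 and the Poincaré inequality now give
$$b_j\le\beta b_{j+1}+\sum_{i=1}^j(K\beta)^ib_{j-i},\qquad0\le j<K.$$
Set $v_j=(2\beta)^jb_j$. Since $\sum_{i\ge1}(2K\beta^2)^i\le\frac14$, we obtain $v_j\le\frac34\max_{i\le K}v_i$ for all $j<K$. So the maximum equals $v_K$, and $b_0=v_0\le v_K\le(2\beta)^K\sqrt{K!}$. ∎

**Lemma 12.** *Let $\pi,\pi'$ on $\mathbb R^N$ have Poincaré constants at most $\beta^2$ and equal moments up to degree $K$. Then $\Delta(\pi*\gamma,\pi'*\gamma)\le C_KN\beta^{2K+2}$.*

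*Proof.* We may assume that both are centered and that $\beta$ is small in terms of $K$. Let a uniform sign $B$ select $\pi$ or $\pi'$ as the law of $X$. Let $Y_t=tX+W_t$ for a Brownian motion $W$. Given $Y_t$, write $w,w'$ for the posterior probabilities of the two priors, and $m,m'$ for their posterior means.

The filtering equation (Liptser and Shiryaev, 2001, Chapter 8) states that the martingale $\mathbb E[B\mid Y_t]$ has diffusion coefficient $\operatorname{Cov}(B,X\mid Y_t)=2ww'(m-m')$. Since $4ww'\le1$, for any functions $q_t$ of $Y_t$,
$$\Delta(\pi*\gamma,\pi'*\gamma)=\int_0^1\mathbb E\|2ww'(m-m')\|^2dt\le\int_0^1\big(\mathbb E_\pi\|m-q_t\|^2+\mathbb E_{\pi'}\|m'-q_t\|^2\big)dt.\tag{7}$$

Fix $t$ and a coordinate $l$, and write $Y=Y_t/\sqrt t=\sqrt tX+G$. Let $q$ and $q'$ be the projections of $X_l$ onto polynomials in $Y$ of degree less than $K$, under $\pi$ and $\pi'$ respectively. Denote the two $L^2$ norms by $\|\cdot\|_\pi$ and $\|\cdot\|_{\pi'}$. Since $X_l$ has norm at most $\beta$, Lemma 11 gives
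$$\|m_l-q\|_\pi+\|m_l'-q'\|_{\pi'}\le C_K\beta^{K+1}.$$

It remains to bound $p=q'-q$. The product $X_l\,p(Y)$ has degree at most $K$, so its mean is the same under both priors. The normal equations therefore give
$$\|p\|_{\pi'}^2=\mathbb E_{\pi'}[(X_l-q)p]=(\mathbb E_\pi-\mathbb E_{\pi'})[qp].$$

Expand $p(Y)=\sum_{i<K}\langle p_i(G),\Theta_i(\sqrt tX)\rangle$ in the Appell tensors of $\sqrt tX$, where $p_i(G)=\mathbb E[\nabla^ip(Y)\mid G]$. Both $\Theta_i$ and $p_i$ are the same for the two priors. The Hermite expansion of $p(Y)$ given $X$ shows that $\mathbb E\|p_i(G)\|^2\le K^i\,\mathbb Ep(Y)^2$ under either prior. Expand $q$ in the same way.

In $(\mathbb E_\pi-\mathbb E_{\pi'})[qp]$, the terms of degrees $i,j$ with $i+j\le K$ cancel. Lemma 8 bounds the others, and we get
$$\|p\|_{\pi'}^2\le2\sum_{\substack{i,j<K\\i+j>K}}(\beta\sqrt K)^{i+j}\|q\|_\pi\|p\|_{\pi'}\le C_K\beta^{K+2}\|p\|_{\pi'}.$$
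Take $q$ as the $l$th coordinate of $q_t$ in (7), and sum over $l$. ∎

To prove Proposition 5, we again assume that $\beta$ is small in terms of $K$. Write
$$\mathcal M_\pi(\xi)/\mathcal M_{\pi'}(\xi)=1+\sum_{j\ge1}\langle T_j,\xi^{\otimes j}\rangle .$$
This ratio is the exponential of the difference of the cumulant series. Hence $\|T_j\|\le C_K\beta^{\max(j,j_0)}$ for $j\le K$.

Let $s=C_K'\beta$ with $C_K'$ large, and apply Fact 1 to $w_0=\sum_{j=1}^Ks^{-j}\langle T_j,H_j\rangle$. This yields a centered $w$ with $|w|\le1/2$. Let $V\sim(1+w)\gamma$. Up to degree $K$, the moment generating function of $sV$ equals $e^{s^2\|\xi\|^2/2}\mathcal M_\pi/\mathcal M_{\pi'}$.

For independent $X\sim\pi$ and $X'\sim\pi'$, the vectors
$$X+\beta G+sG'\qquad\text{and}\qquad X'+\beta G+sV$$
therefore have equal moments up to degree $K$. By Proposition 1, both have Poincaré constant $O_K(\beta^2)$. Add to each an independent Gaussian of variance $1-\beta^2-s^2\ge1/2$. After rescaling, Lemma 12 gives
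$$\Delta(\pi*\gamma,\pi'*\lambda)\le C_KN\beta^{2K+2},$$
where $\lambda$ is the law of $sV+\sqrt{1-s^2}\,G$.

The degree-$j$ Hermite component of $d\lambda/d\gamma$ is $s^j$ times that of $1+w$. Thus
$$\chi^2(\lambda\,\|\,\gamma)\le\sum_{j=1}^Kj!\|T_j\|^2+s^{2K+2}\le C_K\beta^{2j_0}.$$
Data processing and the triangle inequality for $\sqrt\Delta$ complete the proof. ∎

#### 5.1.4 Proof of Theorem 2

Exponential concentration alone bounds the probability of a bad pair by about $e^{-\sqrt D}$, which is too weak for (3). The next lemma gives a much stronger bound once a negligible set is deleted.

**Lemma 13.** *Let $X$ have a 1-expanding law, with $\|\mathbb EX\|\le1$ and $\mathbb E\|X\|^2\le2D$. Let $V$ be a set of at most $e^{2s}$ vectors in the unit ball, where $1\le s\le D$. Then $\mathbb E\max_{v\in V}\langle v,X\rangle\lesssim(sD)^{1/4}$.*

*Proof.* Let $\sigma=(D/s)^{1/4}\ge1$, and let $v(y)$ maximize $\langle v,y\rangle$ over $V$. Put $f(y)=\mathbb E\,v(y+\sigma G')$. Bessel's inequality, applied to each coordinate, bounds the Hilbert–Schmidt norm of $\nabla f$ by $1/\sigma$. By Proposition 1, the coordinates of $f(X+G)$ have total variance $O(\sigma^{-2})$.

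With $Y=X+G+\sigma G'$, Jensen's inequality and the Gaussian maximal inequality give
$$\begin{aligned}\mathbb E\max_v\langle v,X\rangle\le\mathbb E\langle v(Y),Y\rangle&\le\mathbb E\langle f(X+G),X\rangle+2\sqrt{(1+\sigma^2)s}\\&\lesssim1+\sqrt D/\sigma+\sigma\sqrt s\ \lesssim\ (sD)^{1/4}.\qquad∎\end{aligned}$$

To prove the theorem, take $r=1$. Constants may now depend on $\alpha,A,K$. Note that $d^\alpha\le D\lesssim d$. We work with the normalized vector $x=X/\sqrt D$, and set
$$a=\alpha/10,\qquad\theta=d^{-a},\qquad s=Dd^{-\alpha/2}\ge kd^{\alpha/2}.$$

**Near orthogonality.** Since $\theta\sqrt D\ge d^{0.4\alpha}$, Proposition 1 shows that the shell $S_0=\{|\|x\|^2-1|\le\theta\}$ has negligible complement under both $\mu$ and $\nu$. Let $\lambda$ be the law of $x$ under $\frac12(\mu+\nu)$, conditioned on $S_0$. Define
$$S=\big\{x\in S_0:\ \lambda\{x':|\langle x,x'\rangle|>\theta\}\le e^{-s}\big\}.$$

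Let $V$ consist of $\lceil e^s\rceil$ independent samples from $\lambda$ and their negatives, and let $F_V(x)=\max_{v\in V}\langle v,x\rangle$. For every fixed $V$, Lemma 13 applied to $V/2$ shows that $F_V$ has mean $O((s/D)^{1/4})\le\theta/2$ under $\mu$ and under $\nu$. By concentration, $\{F_V>\theta\}$ has probability at most $Ce^{-c\theta\sqrt D}$.

On the other hand, each fixed $x\in S_0\setminus S$ has $F_V(x)>\theta$ with probability at least $1-1/e$ over $V$. By Fubini's theorem, $S$ has negligible complement under both distributions.

**Passing to Gaussian noise.** Condition both distributions on $S$. This changes every divergence below by a negligible amount. Let a uniform sign $B$ choose between the conditioned laws. Their mixture is supported on $S$ and is at most $2\lambda$. So a pair is bad with probability at most $2e^{-s}\le e^{-kd^a}$, and (3) holds.

Apply Theorem 4 with exponent $A'=A+K+1$. In the polar decomposition $\Xi=UM$, the factor $U$ is uniform and independent of $M$. Since $k=o(d)$, we have $M\succeq I$ with probability at least $1/2$. On this event, we can produce $U^\top X+\tau G$ from $\Xi^\top x+d^{-A'}G$ by applying $\sqrt D\,M^{-1}$ and adding noise. By data processing,
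$$\mathbb E_U\,\Delta(\mu_U^\tau,\nu_U^\tau)\le2\Delta(\pi*\gamma,\pi'*\gamma)+3d^{-A'}.\tag{8}$$
Here $\pi$ and $\pi'$ are the laws, under the original $\mu$ and $\nu$, of
$$\sqrt{\Lambda k}\,\big(x,\ \min(\|x\|^2,4)-1\big).$$
The truncation has no effect on $S$. It makes the map Lipschitz, so $\pi$ and $\pi'$ are $\beta_0$-expanding with $\beta_0=5\sqrt{\Lambda k/D}\gtrsim d^{-1/2}$.

**Comparing cumulants.** Fix $j\le K$. An entry of $\kappa_j$ in which the last coordinate occurs $i$ times has degree $j+i$ in $x$.

First consider the entries of degree at most $K$. Removing the truncation changes them by a negligible amount. They are then polynomials in moment tensors of $\bar x$, all of norm $O(1)$. Those moments are obtained from moments of $x$ by taking at most $K/2$ traces, and each trace increases the norm by a factor of at most $\sqrt d$. So these entries differ between $\pi$ and $\pi'$ by at most
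$$C\,k^{K/2}d^{K/4}d^{-2K}\le C\beta_0^{K}$$
in total norm.

Entries of degree greater than $K$ have $i\ge1$, and they occur only when $j\ge j_0:=\lfloor K/2\rfloor+1\ge2$. Adding $\beta_0G$ to both vectors does not change differences of cumulants, and it gives both a Poincaré constant $O(\beta_0^2)$. Claim 3 of Lemma 8, with $e$ the last basis vector, then bounds the total difference in these entries by $C\beta_0^j$.

Thus Proposition 5 applies with $\beta=C\beta_0$ and $N=d+1$. Substituting its bound into (8) proves the theorem, since $d^{-A'}\le C(k/D)^{j_0}$. ∎

#### 5.1.5 Proof of Corollary 3

We have $\psi\ge1$. We may assume that $d$ is large and that $\psi k\le d^{2/3}$, since otherwise the bound is trivial. Both $\mu$ and $\gamma$ are $2\sqrt\psi$-expanding, and they share two moments. Theorem 2, with $K=2$, $\alpha=1/4$, $A=3$ and $D=d/(4\psi)$, gives
$$\mathbb E_U\|\mu_U^\tau-\gamma_U^\tau\|_{\rm TV}^2\lesssim\psi^3k^3/d^2 .$$
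Adding $\tau G$ to an isotropic log-concave vector in $\mathbb R^k$ changes its law by $O(k\tau)$ in TV. This estimate is due to Eldan and Klartag; see Meckes and Meckes (2014). Since $\tau=2\sqrt\psi\,d^{-3}$, the upper bound follows.

Now let $\mu$ be the product of centered exponentials. Its Poincaré constant is $4$, and $\mathbb E_\mu H_3=2\sum_ie_i^{\otimes3}$. Put $P=UU^\top$ and $t=k^3/d^2$. Since $\operatorname{tr}P=k$,
$$\tfrac14\|\mathbb E_{\mu_U}H_3\|^2=\sum_{i,l}P_{il}^3\ge t-\sum_{i\ne l}|P_{il}|^3 .$$
By rotation invariance, $P_{12}$ is distributed as $\sqrt{P_{11}-P_{11}^2}$ times a coordinate of an independent uniform unit vector in $\mathbb R^{d-1}$. Hence $\mathbb E|P_{12}|^3\lesssim k^{3/2}/d^3$, and the last sum has mean $O(\sqrt t)$. As $t\to\infty$, $\|\mathbb E_{\mu_U}H_3\|\to\infty$ in probability. Lemma 9 completes the proof. ∎

### 5.2 Proofs for Section 4

#### 5.2.1 Proof of Theorem 6

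Write $r=30\rho/\varepsilon$ and $\delta=\sqrt{k/d}\,\rho$.

**Clipped averages.** Let $f$ be 1-Lipschitz and put $M=400\rho/\varepsilon$. Clip the values $f(\tilde X_i)$ to within $2M$ of their median, and let $\hat m(f)$ be the average of the clipped values. We claim that, with probability at least $1-3e^{-c\varepsilon^2n}$ over the clean samples, every corruption leaves
$$|\hat m(f)-\mathbb E_\mu f|\lesssim\rho.\tag{9}$$

Assume that $\mathbb E_\mu f=0$, and let $\bar f=f\,\mathbb 1\{|f|\le M\}$. By (1), $\mu(|f|>M)\le\varepsilon/200$ and $|\mathbb E_\mu\bar f|\le\rho$. By Hoeffding's inequality, with the stated probability, at most $\varepsilon n/100$ clean samples have $|f|>M$, and the clean average of $\bar f$ is at most $2\rho$ in absolute value.

On this event, all but $1.01\varepsilon n<n/2$ of the observed values are uncorrupted and lie in $[-M,M]$. So the median lies in $[-M,M]$, and these values are not clipped. Every other clipped value differs from $\bar f(X_i)$ by at most $4M$. This proves (9). For other Lipschitz constants, we define $\hat m$ by rescaling.

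**A small net.** For $z\in r\mathbb Z^d$, let $\mathcal E_z$ be the family of $r$-expanding distributions with $\operatorname{tr}\Sigma\ge R^2/4$ and with mean within $\ell_\infty$ distance $C_1r$ of $z$. Here $C_1$ is a large absolute constant. Let $K=\lceil24A/\alpha\rceil$.

For members of $\mathcal E_z$, every mixed moment of $(X-z)/r$ of degree at most $K$ is $O_K(1)$. Round these moments to multiples of $d^{-4K}$. Form $\mathcal N_z$ by keeping one member of $\mathcal E_z$ from each nonempty cell. For large $d$, we have $\log|\mathcal N_z|\le d^{K+1}$.

Let $\nu,\nu'$ lie in the same cell, and translate both by the mean of $\nu$. For large $d$, they satisfy the hypotheses of Theorem 2 with $\alpha/2$ in place of $\alpha$. Take $\tau=rd^{-A-2}$. The theorem gives $\mathbb E_U\Delta\le Cd^{1-\alpha K/4}$. By (2),
$$\underline{\mathsf W}_{1,k}(\nu,\nu')\le2\tau\sqrt k+Cr\,d^{1-\alpha K/8}\le C'rd^{-A-1}\le\delta .$$
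So $\mathcal N_z$ is a $\delta$-net of $\mathcal E_z$.

**Minimum distance estimation.** By Kantorovich duality, $\underline{\mathsf W}_{1,k}(\nu,\nu')$ is the supremum of $\int f\,d(\nu-\nu')$ over functions $f(x)=\mathbb E_Uf_U(U^\top x)$. Here $f_U$ is 1-Lipschitz, vanishes at $0$, and depends measurably on $U$. Every such $f$ is $\sqrt{k/d}$-Lipschitz. For each pair in $\mathcal N_z$, choose one $f$ that attains at least half of the supremum. Let $\mathcal F_z$ be the set of chosen functions.

The estimator applies $\hat m$ to the $d$ coordinate functions and rounds the result to a point $z\in r\mathbb Z^d$. It then returns
$$\hat\nu\in\operatorname*{argmin}_{\nu\in\mathcal N_z}\ \max_{f\in\mathcal F_z}|\hat m(f)-\mathbb E_\nu f|.$$

If (9) holds for the coordinate functions, then $z$ lies within $\ell_\infty$ distance $O(r)$ of the mean of $\mu$. There are only $e^{O(d)}$ such lattice points, and they do not depend on the data. We take a union bound over the coordinate functions and over $\mathcal F_z$ for all these points. Since $\varepsilon^2n\ge d^{K+2}$, with probability at least $1-e^{-c'\varepsilon^2n}$ we have $|\hat m(f)-\mathbb E_\mu f|\lesssim\delta$ for all $f\in\mathcal F_z$.

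Let $\mu_0$ be the core from Proposition 1. Since $\mathsf W_1(\mu,\mu_0)\le\rho$, its mean is within $\rho$ of the mean of $\mu$, and $\sqrt{\operatorname{tr}\Sigma_{\mu_0}}\ge R-2\rho\ge R/2$. Hence $\mu_0\in\mathcal E_z$, and some $\nu_\star\in\mathcal N_z$ has $\underline{\mathsf W}_{1,k}(\nu_\star,\mu)\le2\delta$.

The objective is therefore $O(\delta)$ at $\nu_\star$, and so also at $\hat\nu$. Evaluating both on the function chosen for the pair $(\hat\nu,\nu_\star)$ gives $\underline{\mathsf W}_{1,k}(\hat\nu,\nu_\star)\lesssim\delta$. The triangle inequality completes the proof. ∎

#### 5.2.2 Proof of Theorem 7

**Claim 1.** Take $\mu\in\mathcal G(\rho/2,\varepsilon,R)$ and a vector $v$ with $\|v\|=\rho/(4\varepsilon)$. Let $\nu$ be the law of $X+Jv$, where $X\sim\mu$ and $J$ is an independent Bernoulli($\varepsilon$) variable. Then $\|\mu-\nu\|_{\rm TV}\le\varepsilon$, and the radius condition for $\nu$ follows from Jensen's inequality.

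To check resilience, reweight $(X,J)$ by a density at most $1/(1-\varepsilon)$, and let $f$ be 1-Lipschitz. The mean of $f(X)$ moves by at most $\rho/2$. The mean of $f(X+Jv)-f(X)$ moves by at most $2\varepsilon\|v\|=\rho/2$. Hence $\nu\in\mathcal G(\rho,\varepsilon,R)$. Comparing means gives
$$\underline{\mathsf W}_{1,k}(\mu,\nu)\ge\varepsilon\,\mathbb E\|U^\top v\|\gtrsim\sqrt{k/d}\,\rho .$$

**Claim 2.** Let $j=\lfloor1/(4\alpha)\rfloor\ge4$ and $m=\lfloor\sqrt d\rfloor$. Consider the symmetric $j$-tensors on $\mathbb R^m$ that vanish whenever an index repeats. This space has dimension $\binom mj$. Its unit ball therefore contains a $\frac12$-separated set $\mathcal V$ of size at least $2^{\binom mj}$.

By Fact 1, there is $c_j>0$ such that each $v\in\mathcal V$ has a function $w_v$ with $|w_v|\le1/2$, with $\mathbb E_\gamma[w_vH_j]=c_jv$, and with no Hermite components of lower degree. Let $\mu_v$ be the product of $m$ copies of $(1+w_v)\gamma$ and a standard Gaussian on the remaining $d-m^2$ coordinates. It is isotropic with Poincaré constant at most $3$, so it lies in $\mathcal G(\rho,\varepsilon,R)$.

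Fix $v\ne v'$, and let $T=\mathbb E_{\mu_v}H_j-\mathbb E_{\mu_{v'}}H_j$. This tensor is block diagonal and traceless, with $\|T\|^2\ge c_j^2m/4$. Put $T_U=(U^\top)^{\otimes j}T$.

Traceless symmetric tensors form an irreducible representation of $O(d)$, so the ratio $\mathbb E\|T_U\|^2/\|T\|^2$ is the same for all of them. We evaluate it on the traceless complex tensor $z^{\otimes j}$, where $z=(e_1+\mathrm ie_2)/\sqrt2$. By Jensen's inequality, it equals
$$\mathbb E\|U^\top z\|^{2j}\ge(k/d)^j\ge d^{-1/4}.$$
The map $U\mapsto\|T_U\|$ is $j\|T\|$-Lipschitz. Since $SO(d)$ has Poincaré constant $O(1/d)$, its variance is $O(j^2\|T\|^2/d)$. Hence $\|T_U\|\to\infty$ in probability, uniformly over pairs $v\ne v'$.

Apply Lemma 9 to the two laws of $(U^\top X+G)/\sqrt2$. Their TV distance tends to one in probability. For all $P,P'$ we have $\|P*\gamma-P'*\gamma\|_{\rm TV}\le\mathsf W_1(P,P')$. So $\underline{\mathsf W}_{1,k}(\mu_v,\mu_{v'})>1/2$ for large $d$.

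Finally, $\mathrm{KL}(\mu_v^{\otimes n}\|\gamma^{\otimes n})\le nm\log(3/2)$. Since $(j-1)/2\ge1/(16\alpha)$ and $n\le d^{1/(20\alpha)}$, this is $o(\log|\mathcal V|)$. Fano's inequality proves the claim. ∎

## 6 Concluding Remarks

Wasserstein resilience controls the sampling error of sliced estimation as well as the error due to outliers. For resilient distributions of large radius, random marginals of almost full dimension are governed by finitely many moments. This gives polynomial sample complexity at the optimal robust error, and it locates the dimension at which log-concave marginals stop being Gaussian.

Two questions remain. Our estimator searches over a net and is not computationally efficient. It would be interesting to sample from $\mu_U$, for a given $U$, in polynomial time. Also, Theorem 6 treats only $p=1$, where the sliced distance is a supremum over Lipschitz potentials. We have not determined the optimal contamination term for $p>1$.

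## References

- E. Abbe and E. Boix-Adserà. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability*, 2020.
- D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- K. Baliga. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
- J. Barbier, N. Macris, M. Dia, and F. Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. *IEEE Transactions on Information Theory*, 2020.
- J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 2018.
- P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
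- S. Bobkov, G. Chistyakov, and F. Götze. Poincaré inequalities and normal approximation for weighted sums. *Electronic Journal of Probability*, 2020.
- S. Bobkov, C. Houdré, and P. Tetali. $\lambda_\infty$, vertex isoperimetry and concentration. *Combinatorica*, 2000.
- P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 1984.
- K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
- B. Klartag. Power-law estimates for the central limit theorem for convex sets. *Journal of Functional Analysis*, 2007.
- B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- P. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.
- R. Liptser and A. Shiryaev. *Statistics of Random Processes I*. Springer, second edition, 2001.
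- A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- E. Meckes. Projections of probability distributions: a measure-theoretic Dvoretzky theorem. *Geometric Aspects of Functional Analysis*, 2012.
- E. Meckes and M. Meckes. On the equivalence of modes of convergence for log-concave measures. *Geometric Aspects of Functional Analysis*, 2014.
- S. Nietert, R. Cummings, and Z. Goldfeld. Robust estimation under the Wasserstein distance. arXiv:2302.01237, 2023.
- S. Nietert, Z. Goldfeld, and S. Shafiee. Robust distribution learning with local and global adversarial corruptions. *COLT*, 2024.
- G. Reeves. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.
- G. Reeves and H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory*, 2019.
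- V. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Doklady Akademii Nauk SSSR*, 1978.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
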